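# The Linear Ordering Problem with Cumulative Costs on Minor-Closed Classes of Interference Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Linear Ordering Problem with Cumulative Costs (LOP-CC), the value of an item is its own weight plus a nonnegative combination of the values of the items ranked after it. A ranking of minimum total value is sought. Bertacco, Brunetta and Fischetti proved the problem $\mathcal{NP}$-hard on instances in which every two items interfere. We determine how far this result extends when the interference graph must belong to a fixed minor-closed class.

Three cases arise. If the class misses some windmill (triangles sharing one vertex) and some chain (triangles joined in series), LOP-CC is solvable in polynomial time. If it contains all windmills or all chains but misses a planar graph, LOP-CC is $\mathcal{NP}$-hard and has a fully polynomial approximation scheme. If it contains all planar graphs, no polynomial algorithm guarantees even an exponential ratio, unless $\mathcal P=\mathcal{NP}$. The version with an upper bound on the values is polynomial if the class misses a star, and $\mathcal{NP}$-hard otherwise.

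**Key words:** Linear ordering, cumulative costs, computational complexity, graph minors, submodularity.

## 1 Introduction

Hard ordering problems often become easy when few pairs of items interact. The classical Linear Ordering Problem (LOP), for example, is trivial when the interacting pairs form a forest, and is still polynomial when they form a planar graph [12]. This paper asks what remains of this picture when costs propagate along the order, as in the following two problems of Bertacco, Brunetta and Fischetti [5].

**Definition 1.1 (LOP-CC and BLOP-CC).** *An instance consists of a set $V$ of $n$ vertices, weights $p_v\ge0$ and costs $c_{uv}\ge 0$ ($u\ne v$), all rational and encoded in binary. A linear order $\prec$ of $V$ determines the values*

$$\alpha_u=p_u+\sum_{v\succ u}c_{uv}\alpha_v. \tag{1}$$

*LOP-CC asks for an order minimizing $\pi=\sum_v\alpha_v$. In BLOP-CC a bound $U$ is also given, and only orders with $\alpha_v\le U$ for all $v$ are allowed.*

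**Definition 1.2.** *The* interference graph *$H$ has vertex set $V$ and an edge $uv$ whenever $c_{uv}+c_{vu}>0$.*

The hardness proof in [5] uses a complete graph $H$. We identify all the minor-closed classes on which hardness persists. Two families of graphs, each made of $k$ triangles, decide the matter:

- the *windmill* $W_k$, with triangles $vx_iy_i$ for $i=1,\dots,k$;
- the *chain* $\Delta_k$, with triangles $v_{i-1}x_iv_i$ for $i=1,\dots,k$.

**Theorem 1.1.** *Fix a minor-closed class $\mathcal G$, and restrict LOP-CC to instances with $H\in\mathcal G$.*

*(a) If $\mathcal G$ misses some windmill and some chain, the problem is solvable in polynomial time.*

*(b) If $\mathcal G$ contains all windmills or all chains, but misses some planar graph, the problem is $\mathcal{NP}$-hard and has a fully polynomial-time approximation scheme (FPTAS).*

*(c) If $\mathcal G$ contains all planar graphs, the problem is strongly $\mathcal{NP}$-hard. For every fixed $d$, it has no polynomial-time $2^{n^d}$-approximation unless $\mathcal P=\mathcal{NP}$.*

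**Theorem 1.2.** *For a fixed minor-closed class $\mathcal G$, BLOP-CC with $H\in\mathcal G$ is solvable in polynomial time if $\mathcal G$ misses some star $K_{1,k}$, and is $\mathcal{NP}$-hard otherwise.*

The degrees of the polynomials depend on $\mathcal G$. Case (a) covers forests, graphs of bounded cyclomatic number and graphs of bounded vertex cover number. Case (b) covers cacti, outerplanar graphs and series-parallel graphs. The main contribution is the exact boundary between (a) and (b). Case (c) is a standard colouring argument, included to complete the classification.

Section 2 gives the background. Section 3 contains the hardness proofs. A model for partial solutions is set up in Section 4. It leads to the exact algorithms of Section 5 and to the approximation scheme of Section 6. Section 7 lists some open questions.

Throughout, an order is identified with the acyclic orientation of $H$ that directs each edge towards its later end. Every acyclic orientation arises in this way. Let $c(Q)$ be the product of the costs along a directed path $Q$, with $c(Q)=1$ for a single vertex. Unrolling (1) gives

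$$\pi=\sum_Q c(Q)\,p_{\mathrm{last}(Q)}, \tag{2}$$

where the sum is over all directed paths. Let $\beta_v$ be the sum of $c(Q)$ over the paths ending at $v$. By acyclicity, the paths containing $v$ contribute exactly $\alpha_v\beta_v$ to (2). All such path sums have polynomial encoding length.

## 2 Motivation

LOP-CC comes from successive interference cancellation in cellular systems [4, 5]. The vertices are users, the order is the detection order, and $\alpha_v$ is the power that user $v$ needs against the users not yet cancelled. A missing edge of $H$ means that two users do not disturb each other. Theorems 1.1 and 1.2 thus describe how much orthogonality among users makes optimal detection tractable. They also show that a power cap moves this boundary.

Later work on LOP-CC has concentrated on branch-and-bound [15] and heuristics [7]. We know of no earlier classification by interference graph, nor of a polynomial algorithm for trees. The closest results concern orienting a graph with direction-dependent lengths so that its longest directed path is shortest. Asahiro et al. proved that problem hard to approximate on subcubic planar graphs [1] and polynomial on trees [2]. Their objective involves a single worst path, whereas (2) adds up all paths.

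We borrow several tools: minimum cuts for quadratic 0–1 minimization [14], monotonicity of minimizers of submodular functions [17], parametric search [8], minimization of functions that are concave along the edges of a polytope [13], and trimming of dynamic programs [18]. The quadratic form in our reduction for chains is a half-product in the sense of [3].

## 3 Complexity on sparse graphs

Three of our four reductions start from the following $\mathcal{NP}$-complete problem [10].

**Definition 3.1 (Subset Sum).** *Given positive integers $a_1,\dots,a_m$ and $b$, decide whether $a(S):=\sum_{i\in S}a_i$ equals $b$ for some set $S$.*

We write $\bar a=\sum_i a_i$ and assume $\max_i a_i\le b\le\bar a$.

The idea for windmills and chains is to give each triangle two usable orientations, which encode whether $i\in S$, and to make $(a(S)-b)^2$ appear in the cost. In a windmill, the square comes from the product $\alpha_v\beta_v$ at the centre. In a chain, it appears as the second-order term of a perturbation whose first-order term is independent of $S$.

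**Theorem 3.1.** *LOP-CC is $\mathcal{NP}$-hard on windmills, even with unit weights and integer costs.*

*Proof.* Put $r=1+m+b$ and $L=r^2+2r(\bar a-b)+1$. On $W_m$, set all weights to 1 and

$$c_{x_iv}=c_{vy_i}=1+a_i,\qquad c_{y_iv}=c_{vx_i}=1,\qquad c_{x_iy_i}=L,\qquad c_{y_ix_i}=L+2ra_i.$$

Given an order, let $S=\{i:x_i\prec y_i\}$. Separating the paths that avoid $v$ from those that contain it, we get

$$\pi=m(L+2)+2r(\bar a-a(S))+\alpha_v\beta_v.$$

If $v$ is first or last in some triangle, then one of $\alpha_v,\beta_v$ is at least $L$ and the other is at least 1. Hence $\pi\ge m(L+2)+L$. Otherwise $\alpha_v=\beta_v=1+m+a(S)=r+a(S)-b$, and

$$\pi=m(L+2)+L-1+(a(S)-b)^2.$$

Every $S$ arises from an order of the second kind. The optimum is therefore less than $m(L+2)+L$ exactly when Subset Sum has a solution. □

For chains it is convenient to use *extended instances*. Such an instance has objective $\sum_v w_v\alpha_v$, with given $w_v\ge0$, and an acyclic set of *prescribed* orientations of edges of $H$. Each term of (2) is then multiplied by $w_{\mathrm{first}(Q)}$. Equivalently,

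$$\pi=\sum_v\beta_vp_v,\qquad \beta_v=w_v+\sum_{u\prec v}\beta_uc_{uv}.$$

An order has at most $2^n$ directed paths. So, if all data are at most $\Lambda\ge1$,

$$\pi\le 2^n\Lambda^{n+1}. \tag{3}$$

**Lemma 3.2.** *Given an extended instance with optimum $\pi^*$ and a rational $\eta>0$, one can compute in polynomial time an ordinary instance on the same graph whose optimum lies in $[\pi^*,\pi^*+\eta]$.*

*Proof.* Let $\Lambda$ be one plus the largest datum. Add $\delta=\min\{1,\eta/(2^{n+1}\Lambda^n)\}$ to every $w_v$ and $p_v$. The term of each path grows by at most $2\delta\Lambda^n$, so the cost of each order grows by at most $\eta$.

For each prescribed arc $(u,v)$, set $c_{vu}=2^{n+1}\Lambda^{n+1}/\delta^2$. Orders that respect the prescriptions are unaffected. All other orders now exceed the bound (3), so the prescriptions can be dropped.

Finally, the numbers $w_u\alpha_u$ satisfy (1) for the weights $w_up_u$ and the costs $w_uc_{uv}/w_v$. These data form the required instance. □

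**Theorem 3.3.** *LOP-CC is $\mathcal{NP}$-hard on chains.*

*Proof.* Define

$$d_i=2(m+1-i)\quad(0\le i\le m),\qquad e_i=a_i\Big(2b-a_i+\sum_{j>i}a_jd_j\Big)>0\quad(1\le i\le m).$$

For a value $\varepsilon\in(0,1]$ to be fixed later, we build an extended instance on $\Delta_m$. The arcs $(v_{i-1},v_i)$ and $(v_{i-1},x_i)$ are prescribed. The nonzero data are, for $i=1,\dots,m$,

$$w_{v_0}=\frac1{d_0},\qquad w_{v_i}=\frac1{d_i}-\frac1{d_{i-1}},\qquad p_{x_i}=1,\qquad p_{v_m}=1,$$

$$c_{v_{i-1}v_i}=1,\qquad c_{v_{i-1}x_i}=\varepsilon^3,\qquad c_{x_iv_i}=\frac{a_id_{i-1}}{\varepsilon^2},\qquad c_{v_ix_i}=d_i(\varepsilon a_i+\varepsilon^2e_i).$$

Let $z_i=1$ if $x_i\prec v_i$ and $z_i=0$ otherwise, and let $S=\{i:z_i=1\}$. Every $z\in\{0,1\}^m$ occurs, since $x_i$ can be placed just before or just after $v_i$. Writing $\beta_i$ for $\beta_{v_i}$, we have

$$\beta_i=w_{v_i}+(1+\varepsilon a_id_{i-1}z_i)\beta_{i-1},$$

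$$\pi=\beta_m+\sum_{j=1}^m\Big[\varepsilon^3\beta_{j-1}+(1-z_j)\,d_j(\varepsilon a_j+\varepsilon^2e_j)\beta_j\Big].$$

For fixed $z$, these are polynomials in $\varepsilon$ with nonnegative coefficients. Induction on $l$ gives

$$\beta_l=\frac1{d_l}+\varepsilon\sum_{i\le l}a_iz_i+\varepsilon^2\sum_{i<j\le l}d_{j-1}a_ia_jz_iz_j+(\text{higher powers of }\varepsilon).$$

Thus $\pi$ has constant term $1/2$, and its coefficient of $\varepsilon$ is $\sum_j a_jz_j+\sum_ja_j(1-z_j)=\bar a$. As $z_j(1-z_j)=0$, its coefficient of $\varepsilon^2$ is

$$\sum_{i<j}d_{j-1}a_ia_jz_iz_j+\sum_{i<j}d_ja_ia_jz_i(1-z_j)+\sum_ie_i(1-z_i).$$

By $d_{j-1}-d_j=2$ and the definition of $e_i$, this equals

$$2\sum_{i<j}a_ia_jz_iz_j+\sum_i(a_i^2-2ba_i)z_i+\sum_ie_i=(a(S)-b)^2-b^2+\sum_ie_i.$$

Let $\bar\pi$ be the bound (3) for the instance with $\varepsilon=1$. It bounds the sum of the coefficients of $\pi$, for every $z$. Choose $\varepsilon=1/(4\bar\pi)$, a number of polynomial length. The terms of degree at least three then sum to at most $\varepsilon^2/4$. With $Z=\frac12+\varepsilon\bar a+\varepsilon^2(\sum_ie_i-b^2)$, we obtain

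$$0\le \pi-Z-\varepsilon^2(a(S)-b)^2\le\varepsilon^2/4.$$

Apply Lemma 3.2 with $\eta=\varepsilon^2/4$. The resulting optimum is at most $Z+\varepsilon^2/2$ if Subset Sum has a solution, and at least $Z+\varepsilon^2$ otherwise. □

**Theorem 3.4.** *BLOP-CC is $\mathcal{NP}$-hard on stars.*

*Proof.* Give the centre $v$ weight $3\bar a$ and the leaves $1,\dots,m$ weight 1. Set $c_{vi}=a_i$, $c_{iv}=a_i/(2\bar a)$ and $U=3\bar a+b$. If $S$ is the set of leaves after $v$, then $\alpha_v=3\bar a+a(S)$, and every leaf has value at most $1+2\bar a\le U$. The order is thus feasible exactly when $a(S)\le b$. Its cost is

$$m+\big(3\bar a+a(S)\big)\Big(1+\frac{\bar a-a(S)}{2\bar a}\Big)=m+\frac{9\bar a^2-a(S)^2}{2\bar a}.$$

An optimal order therefore maximizes $a(S)$ subject to $a(S)\le b$. □

The last reduction uses the classical Gallai–Roy link between colourings and directed paths, which also underlies the problem studied in [1].

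*Proof of Theorem 1.1(c).* Deciding whether a planar graph is 3-colourable is $\mathcal{NP}$-complete [10]. Given such a graph, use unit weights and cost $M\ge 1$ in both directions of every edge.

If the graph is 3-colourable, order it by colour. No directed path then has more than two arcs, so $\pi\le n^3M^2$. Otherwise every acyclic orientation has a path with three arcs, because the number of arcs of a longest path leaving a vertex is a proper colouring. In this case $\pi\ge M^3$. The choices $M=n^3+1$ and $M=n^32^{n^d}+1$ give the two claims. □

## 4 A model for partial solutions

Add a first vertex $s$ and a last vertex $t$, with arcs of costs $c_{sv}=1$ and $c_{vt}=p_v$ for all $v\in V$. Calling $c(Q)$ the *weight* of $Q$, equation (2) says that $\pi$ is the total weight of the directed $s$–$t$ paths.

Let $X\subseteq V$ be a set of *hubs* with a fixed order $\prec$, and put $X^+=X\cup\{s,t\}$. A *piece* $D$ is a union of components of $H-X$. An orientation of $D$ directs all the edges with an end in $D$. It is *compatible* if it is acyclic together with all the pairs $u\prec v$ of $X$.

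The *profile* of a compatible orientation is the following matrix $P$, indexed by $X^+$. The entry $P_{uv}$ is the total weight of the directed $u$–$v$ paths whose interior is nonempty and contained in $D$. This matrix is nonnegative and strictly upper triangular. We call any matrix $R$ with these two properties a *context*, and set

$$\Phi(R)=\sum_{s=u_0\prec u_1\prec\dots\prec u_l=t}\ \prod_{i=1}^lR_{u_{i-1}u_i}.$$

Then $\Phi(R+P)$ is the total weight of the $s$–$t$ paths in the network formed by the oriented piece and by arcs of costs $R_{uv}$ on $X^+$.

Compatible orientations of disjoint pieces combine into a compatible orientation of their union, since every path from a hub to a hub goes forward. Their profiles add. In particular, an order of $V$ that extends $\prec$ has cost $\Phi(R+P)$, where $P$ is the profile of $D$ and $R$ accounts for everything else. The orientation of $D$ can be exchanged for any other compatible one without changing $R$ or creating a cycle.

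**Definition 4.1.** *A list of compatible orientations of $D$ is* $\lambda$-sufficient *if, for every context $R$, the minimum of $\Phi(R+P)$ over the list is at most $\lambda$ times the minimum over all compatible orientations. For $\lambda=1$ we say* sufficient.

We shall use the following standard fact.

**Lemma 4.1.** *Let each $z_i$ range over $\{1,\dots,N_i\}$, and let*

$$F(z)=\sum_i\theta_i(z_i)+\sum_{i\ne j}M_{ij}B_i(z_i)A_j(z_j), \tag{4}$$

*where $M_{ij}\ge0$, each $B_i$ is nondecreasing and each $A_j$ is nonincreasing. Then $F$ is submodular with respect to the componentwise order. Given $M$ and the tables of $\theta_i,A_i,B_i$, it can be minimized in polynomial time.*

*Proof.* Let $\xi_{il}$ be the indicator of $z_i\ge l$. This encoding preserves componentwise minima and maxima. It turns $F$ into a quadratic polynomial with nonpositive quadratic coefficients, which is submodular. The conditions $\xi_{i,l+1}\le\xi_{il}$ are enforced by adding large multiples of $\xi_{i,l+1}(1-\xi_{il})$, which have the same sign pattern. Such a polynomial is minimized by one minimum cut computation [14]. □

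## 5 Exact algorithms

Components of $H$ can be treated separately, so we assume that $H$ is connected. Deleting vertices of degree one, one at a time, leaves the *core* $C$. It is either a single vertex or a connected graph of minimum degree at least two. Each $v\in C$ is the root of a tree $T_v$, formed by $v$ and the deleted vertices hanging from it.

We first show how to orient these trees optimally once $C$ is oriented. We then show that, in case (a), only polynomially many orientations of $C$ need to be tried.

### 5.1 Trees

A *branch at $v$* is a component of $H-v$ that is a tree and is joined to $v$ by a single edge. For $X=\{v\}$, its profile has three entries: $A=P_{vt}$, $B=P_{sv}$ and $K=P_{st}$. The joining edge has only one direction, so $AB=0$. Hence

$$\Phi(R+P)=\Phi(R)+K+xA+yB,\qquad x=R_{sv},\quad y=R_{vt}. \tag{5}$$

A list is thus sufficient if it contains a minimizer of $K+xA+yB$ for all $x,y\ge0$. We always sort such a list by increasing $B-A$. Since $AB=0$, this makes $A$ nonincreasing and $B$ nondecreasing.

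The key point is that, when branches are combined, the sizes of their lists add rather than multiply.

**Lemma 5.1.** *A branch with $q$ vertices has a sufficient list of size at most $q+1$, computable in polynomial time.*

*Proof.* Let $vr$ be the joining edge. By induction, the branches below $r$ have sufficient lists of sizes $N_i$, with $\sum_i(N_i-1)\le q-1$. For given orientations of these branches, put

$$\alpha=p_r+\sum_iA_i,\qquad\beta=1+\sum_iB_i,\qquad\kappa=\sum_iK_i+\alpha\beta.$$

The whole branch has $(A,B,K)=(c_{vr}\alpha,0,\kappa)$ if $v\prec r$, and $(A,B,K)=(0,c_{rv}\beta,\kappa)$ if $r\prec v$. For real $\tau$, let $\tau^\pm=\max\{\pm\tau,0\}$ and

$$F_\tau=\kappa+\tau^+\alpha+\tau^-\beta.$$

By (5), it is enough to list minimizers of $F_\tau$ for all $\tau\ge0$, completed by the arc $(v,r)$, and for all $\tau\le0$, completed by the arc $(r,v)$.

As a function of the $i$-th lower branch alone, $F_\tau$ is a constant plus $K_i+x'A_i+y'B_i$, with $x',y'\ge0$. We may therefore restrict each lower branch to its list. Let $z_i$ be the position chosen in the $i$-th list. Then $F_\tau(z)$ has the form (4). Being submodular, it has a componentwise least minimizer $z(\tau)$.

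We claim that $z(\tau)$ is nondecreasing on the whole real line; the argument is that of Topkis [17]. Let $\tau<\tau'$, $z=z(\tau)$ and $z'=z(\tau')$. The function $F_{\tau'}-F_\tau$ is a nonnegative combination of $\alpha$ and $-\beta$, so it is nonincreasing. Therefore

$$F_\tau(z\wedge z')-F_\tau(z)\le F_\tau(z')-F_\tau(z\vee z')\le F_{\tau'}(z')-F_{\tau'}(z\vee z')\le0.$$

Thus $z\wedge z'$ minimizes $F_\tau$, which gives $z\le z'$.

It follows that $z(\tau)$ takes at most $1+\sum_i(N_i-1)\le q$ values, and that only $z(0)$ occurs on both half-lines. On each half-line, $\min_zF_\tau(z)$ is concave and piecewise linear, and distinct linear segments have distinct minimizers in their interiors. There are thus at most $q+1$ segments in total. We keep one minimizer for each segment.

The segments are found by the method of Eisner and Severance [8]. It starts from $\tau=0$ and from a value beyond all breakpoints, and repeatedly minimizes at the intersection of two known lines. The number of minimizations is linear in the number of segments, and each is done by Lemma 4.1. All the values of $\tau$ involved have polynomial length, because the coefficients of the lines are path sums. □

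For $v\in C$, sum over the branches of $T_v$ to define

$$\hat A_v=p_v+\sum_i A_i,\qquad \hat B_v=1+\sum_iB_i,\qquad \hat K_v=\sum_iK_i.$$

A path of $H$ that meets $C$ does so in a subpath. Hence

$$\pi=\sum_{v\in C}\hat K_v+\sum_{Q\subseteq C}\hat B_{\mathrm{first}(Q)}\,c(Q)\,\hat A_{\mathrm{last}(Q)}. \tag{6}$$

**Corollary 5.1.1.** *The cheapest extension to $H$ of a given acyclic orientation of $C$ can be found in polynomial time. In particular, LOP-CC is polynomial on forests.*

*Proof.* Restrict each branch to its sufficient list. Then (6) has the form (4). □

### 5.2 Satellites

A *satellite* of the hub set $X$ is a component of $H-X$ that is a tree in which exactly one vertex, the *contact*, has neighbours in $X$. A branch at $v$ is a satellite of $\{v\}$.

**Lemma 5.2.** *Let $|X|$ be bounded by a constant. From sufficient lists for any number of satellites, one can compute in polynomial time a sufficient list for their union.*

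*Proof.* Take a compatible orientation of a satellite, with profile $P$, and extend it to a linear order that agrees with $\prec$. The contact splits $X^+$ into an initial and a final part, and every nonzero entry of $P$ leads from the former to the latter. An increasing sequence in $X^+$ therefore uses at most one nonzero entry of $P$.

Consequently, for two such profiles $P,P'$ and any context $R$,

$$\Phi(R+\mu P+\mu'P')=\Phi(R)+g\mu+g'\mu'+g''\mu\mu',\qquad g''\ge0,$$

identically in $\mu$ and $\mu'$. Setting $\mu'=-\mu$ shows that $\Phi$ is concave on the line through $R$ with direction $P-P'$.

For each satellite, take the convex hull of the profiles in its list, and let $\mathcal Z$ be the Minkowski sum of these polytopes. Every vertex of $\mathcal Z$ is a sum of listed profiles, one per satellite. Every edge of $\mathcal Z$ is parallel to a difference of two listed profiles of one satellite.

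Fix a context $R$. By exchanging one satellite at a time, some optimal orientation of the union uses only listed orientations, so its profile lies in $\mathcal Z$. Now choose a minimizer of $\Phi(R+\cdot)$ over $\mathcal Z$ that lies in a face of least dimension. If this face is not a vertex, move through the minimizer parallel to one of its edges, in both directions, up to the boundary of the face. By concavity, one of the two endpoints is again a minimizer, a contradiction.

The vertices of $\mathcal Z$ therefore give a sufficient list. The dimension is at most $|X^+|^2$. In fixed dimension, the vertices of a Minkowski sum of polytopes given by point sets can be enumerated in polynomial time, together with their summands [11]. □

For $u\in C$, Lemmas 5.1 and 5.2 give a polynomial-size sufficient list for the piece $T_u-u$ with hub set $\{u\}$. We denote it by $\mathcal L(u)$.

**Corollary 5.2.1.** *Let $X\subseteq C$ be an ordered set of bounded size. A sufficient list for the union of the trees $T_u$, over all isolated vertices $u$ of $C-X$, can be computed in polynomial time.*

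*Proof.* Each such $T_u$ is a satellite with contact $u$. In a compatible orientation, the edges between $u$ and $X$ are directed according to one of the $|X|+1$ positions of $u$ among the hubs.

Fix this position and a context $R$, and consider the network formed by $R$ and the arcs between $u$ and $X^+$. The total weights of its $s$–$u$ paths, of its $u$–$t$ paths, and of its $s$–$t$ paths avoiding $u$ form a context for the hub set $\{u\}$. So $\mathcal L(u)$ contains an optimal orientation of $T_u$ for this position.

Combining all positions with all members of $\mathcal L(u)$ thus gives a sufficient list for $T_u$. Now apply Lemma 5.2. □

### 5.3 The structure of the core

**Lemma 5.3.** *For every $k$ there is an $h$ with the following property. Let $C$ be a connected graph of minimum degree at least two, with no $W_k$ minor and no $\Delta_k$ minor. Then there is a nonempty set $X$ of at most $h$ vertices such that at most $h$ components of $C-X$ have more than one vertex. Each of these components is a path whose vertices all have degree two in $C$.*

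*Proof.* We first show that $C$ has no $k(2k+1)$ vertex-disjoint cycles. Otherwise, by contractions and deletions, it has a minor consisting of that many disjoint triangles, linked by single edges in the pattern of a tree.

If this tree has at least $k$ leaves, contract all links and all non-leaf triangles. The result contains $W_k$. If it has fewer leaves, it contains a path with $2k+1$ nodes. At each of the $2k-1$ inner triangles of this path, the two links attach either to the same vertex or to different vertices. Keep $k$ triangles of the same kind, and contract the links and the other triangles of the path. This gives $W_k$ or $\Delta_k$, respectively. All cases are contradictory.

By the Erdős–Pósa theorem [9], a graph without $N$ disjoint cycles becomes a forest after the deletion of $O(N\log N)$ vertices. So $C-X_0$ is a forest for some nonempty $X_0$ of size bounded in terms of $k$.

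For a vertex set $Y$, a *$Y$-ear* is a path of $C-Y$ with at least two vertices, both of whose ends have a neighbour in $Y$. There are at most $k|Y|^2$ disjoint $Y$-ears. Otherwise $k+1$ of them attach to the same two, possibly equal, vertices of $Y$. Contracting one of these ears together with the two vertices, and shortening the other $k$ to edges, would give $W_k$.

For a family of subtrees of a forest, the minimum number of vertices meeting all members equals the maximum number of disjoint members. Hence some set $Y\subseteq C-X_0$ with $|Y|\le k|X_0|^2$ meets all $X_0$-ears. Put $X_1=X_0\cup Y$.

Let $D$ be a component of $C-X_1$ with at least two vertices. It is a tree, and each of its leaves has a neighbour in $X_1$. So it contains an $X_1$-ear, and there are at most $k|X_1|^2$ such components.

At most one vertex of $D$ has a neighbour in $X_0$, since $Y$ meets all $X_0$-ears. Each vertex of $Y$ has at most one neighbour in $D$, since $C-X_0$ is a forest. Thus at most $|Y|+1$ vertices of $D$ have a neighbour outside $D$. They include all the leaves, so at most $|Y|+1$ vertices have degree three or more in $D$.

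For every such $D$, add the vertices of both kinds to $X_1$, and call the result $X$. What remains of $D$ is at most $2|Y|+1$ paths, all of whose vertices have degree two in $C$. □

### 5.4 The overall algorithm

*Proof of Theorem 1.1(a).* Choose $k$ such that $W_k,\Delta_k\notin\mathcal G$. If $C$ is a single vertex, use Corollary 5.1.1. Otherwise find a set $X$ as in Lemma 5.3 by enumeration. We construct polynomially many orientations of $C$, one of which extends to an optimal solution.

Call the components of $C-X$ with more than one vertex *threads*. Consider a thread $u_1,\dots,u_l$, together with the two edges that join it to $X$. A vertex $u_j$ is a *turn* of an orientation if its two core edges both enter it or both leave it. These are the two *types* of turn, and they alternate along the thread. No directed path of $C$ has a turn as an inner vertex.

A *label* consists of an index $j$, a type, and a member of $\mathcal L(u_j)$. We build an acyclic digraph on the labels, with an arc from each label at $i$ to each label of the opposite type at $j>i$. This arc represents two consecutive turns. It fixes the direction of the segment $u_i,\dots,u_j$ and the orientations of $T_{u_i}$ and $T_{u_j}$.

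To define its length, add the terms of (6) that involve only the vertices $u_i,\dots,u_j$, omitting those that involve $u_i$ alone. Then minimize this sum over the orientations of $T_{u_{i+1}},\dots,T_{u_{j-1}}$. The sum depends on each free branch as in (5), and has the form (4) once the branches are restricted to their lists. The length is therefore computable in polynomial time.

For each ordered pair of labels, possibly equal, that are joined by a path, fix a shortest path. Taking its labels as the turns defines an orientation of the core edges of the thread. These orientations, and the two without turns, are the *candidates* of the thread.

The algorithm tries all combinations of

1. an order of $X$;
2. a member of the list of Corollary 5.2.1 for that order;
3. one candidate for each thread.

Each combination orients $C$. If this orientation is acyclic, it is extended optimally by Corollary 5.1.1, and the best result is returned. There are at most $h$ hubs and $h$ threads, so the running time is polynomial.

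For correctness, start from an optimal order and keep the order it induces on $X$. By sufficiency, we can replace the orientation of the satellites by a member of the list in item 2 without increasing the cost. Likewise, for one thread vertex $u$ at a time, we can replace the orientation of $T_u$ by a member of $\mathcal L(u)$.

Now consider a thread that has turns, with first turn $u_i$ and last turn $u_j$. Its turns define a path of labels. Keep the two end labels fixed. Every term of (6) that depends on the part between them involves only $u_i,\dots,u_j$. Moreover, every term involving only these vertices, other than those of $u_i$ alone, is counted in exactly one arc of the label path.

We can therefore substitute the fixed shortest path, with tree orientations attaining its arc lengths, without increasing the cost. The thread still has a turn, so no directed cycle is created. Doing this for every thread yields an optimal solution whose restriction to $C$ is among those tried. □

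### 5.5 The bounded problem

*Proof of Theorem 1.2.* Hardness is Theorem 3.4. Suppose now that $H$ is connected and has no $K_{1,k}$ minor, where $k\ge3$. Then all degrees are less than $k$, and fewer than $k$ vertices have degree one. So fewer than $k$ trees $T_v$ are nontrivial, and fewer than $k$ vertices outside $C$ have degree three or more.

Both $W_k$ and $\Delta_k$ have a $K_{1,k}$ minor. Hence Lemma 5.3 applies, unless $C$ is a single vertex, and the degree bound leaves at most $kh$ isolated vertices in $C-X$. In either case, $H$ has a nonempty vertex set $X'$ of bounded size that contains all vertices of degree other than two. The graph $H-X'$ consists of a bounded number of paths.

A sink $u$ on such a path has $\alpha_u=p_u$. Between two consecutive sinks there is exactly one source. The positions of these three vertices determine all the values in between, and these values affect no other vertex. Given the first and last sink, the cheapest orientation between them that respects $U$ is thus found by a shortest-path computation over the positions of the sinks. This choice has no effect on acyclicity.

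Before the first sink, after the last sink, or on a path without sinks, there is at most one source. Each path therefore has polynomially many candidate orientations. Try all their combinations with all orientations of the edges inside $X'$. Return the cheapest combination that is acyclic and respects $U$, or report infeasibility if there is none. □

## 6 An approximation scheme

Graphs that exclude a fixed planar minor have bounded treewidth [16]. The next result, together with Theorems 3.1 and 3.3, therefore proves Theorem 1.1(b).

**Theorem 6.1.** *LOP-CC has an FPTAS on interference graphs of bounded treewidth.*

*Proof.* Compute a tree decomposition with bags of size at most a constant $h$ [6]. Bring it into the usual nice form, with $N=O(n)$ nodes and empty bags at the root and at the leaves. At a node with bag $X$, the set $D$ of vertices already forgotten is a piece. For every order of $X$ we compute a list of compatible orientations of $D$. At a leaf, the list contains only the empty orientation.

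*Introducing $v$.* The vertex $v$ has no neighbour in $D$, and we copy the child's list for the induced order. A context $R$ acts as the child's context with entries $R_{uu'}+R_{uv}R_{vu'}$. So $\lambda$-sufficiency is preserved.

*Forgetting $v$.* For each position of $v$ in the order of $X$, take the child's list and direct the edges between $v$ and $X$ accordingly. Then take the union over all positions. Every compatible orientation agrees with some position. For that position, a context together with the arcs between $v$ and $X^+$ is a context for the child. Again $\lambda$-sufficiency is preserved.

*Joining.* Take all combinations of the two lists. If these are $\lambda_1$- and $\lambda_2$-sufficient, exchanging one piece after the other shows that the result is $\lambda_1\lambda_2$-sufficient.

Given $\varepsilon\in(0,1]$, let $\delta=\varepsilon/(2(h+1)N)$. After each step, we group the profiles by their zero pattern and by the values $\lfloor\log_{1+\delta}P_{uv}\rfloor$ of their nonzero entries. We keep one orientation per group. Since $\Phi$ has nonnegative coefficients and degree at most $h+1$, this loses a factor of at most $(1+\delta)^{h+1}$.

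The list at the root is thus $\lambda$-sufficient for

$$\lambda=(1+\delta)^{(h+1)N}\le e^{\varepsilon/2}\le1+\varepsilon.$$

At the root $\Phi(P)=\pi$, so its best member is a $(1+\varepsilon)$-approximate solution.

Let $\Lambda\ge2$ bound all nonzero data and their reciprocals. Every nonzero profile entry lies between $\Lambda^{-n-1}$ and $2^n\Lambda^{n+1}$. Each trimmed list therefore has size at most $\big(O(n\delta^{-1}\log\Lambda)\big)^{(h+2)^2}$, which is polynomial in the input length and in $1/\varepsilon$. □

## 7 Conclusions

We have classified LOP-CC and BLOP-CC on all minor-closed classes of interference graphs. Unless $\mathcal P=\mathcal{NP}$, the hardness theorem of [5] for LOP-CC extends exactly to the classes that contain all windmills or all chains. For BLOP-CC it extends exactly to the classes that contain all stars. Both boundaries lie well inside the planar graphs, on which the ordinary LOP is polynomial.

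Our reductions for windmills, chains and stars use large numbers, and we have not determined which classes admit pseudo-polynomial algorithms. It also remains open whether the exponent in Theorem 1.1(a) can be made independent of the excluded graphs. Finally, interference matrices met in practice tend to have small entries rather than zeros, so it would be useful to extend the algorithms to such nearly sparse instances.
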